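\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\ee}{{\bf E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{{\bf 1}}
\newcommand{\dom}{{\mathcal D}}

\begin{document}

\title[Reversing the Chernoff Bound with $n$ Values]{Reversing the Chernoff Bound with $n$ Values of the Complex Moment Generating Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a lower bound for tail probabilities from $n$ exact values of the moment generating function, allowing complex arguments and counting derivatives as values. For every law with a finite exponential moment the bound converges to the true tail, with an explicit error. For a log-concave density, a threshold above the mean and $n$ above an absolute constant, its loss amounts to moving the threshold by order $\sigma/n$, where $\sigma^2$ is the tilted variance. No distribution-free bound with $n$ values achieves a smaller order. For convex sets under log-concave densities in any fixed dimension, the number of values needed to come within a constant factor of the probability is comparable to the factor by which the Chernoff bound overshoots it.
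\end{abstract}

\maketitle

\section{Introduction}

This paper asks how closely the Chernoff bound \cite{chernoff} can be reversed with a given number $n$ of values of the moment generating function $g$. We give an explicit lower bound that is valid for every law with an exponential moment. We then show that, when the law has a log-concave density, its loss has the smallest possible order.

The starting point is Theorem 2.1 of Theodosopoulos \cite{theo}. It tilts the law past the threshold $y$ and controls the two tails of the tilted law by Chernoff's inequality. Related reversions are due to Stroock \cite{stroock}, Bagdasarov and Ostrovskii \cite{bo}, Ostrovsky and Sirota \cite{os}, and Zhang and Zhou \cite{zz}. Once their parameters are chosen, the bounds of \cite{theo}, \cite{stroock} and \cite[Lemma 1]{zz} each combine three values of $g$ or its derivatives. We will see that they therefore miss the normal and gamma tails by a factor exponential in $y$. The paper \cite{theo} closes by asking for a description of the asymptotic gap and for a multivariate version.

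We keep the tilt $\xi$ and evaluate $g$ at finitely many points of the line ${\rm Re}\,z=\xi$. For an arbitrary law and $0<h\le1/\xi$, the resulting bound is at least the true tail at $y+h$, minus $C/n$ times the Chernoff bound times a squared logarithm. For a log-concave density, $y$ above the mean and $n$ above an absolute constant, the logarithm of the ratio between the tail and our bound has order $(1+\xi\sigma)/n$. Here $\xi$ is the tilt with mean $y$ and $\sigma^2$ is its variance. No inequality that holds for all laws and uses $n$ values, real or complex, does better in order. Finally, for a convex set and a log-concave density in fixed dimension, we determine up to constants how many values are needed to reach a fixed fraction of the probability.

Several tools are borrowed. The construction uses Vaaler's approximation of the sawtooth function \cite{vaaler} and, in higher dimensions, Selberg's minorant of a box (see \cite{cegk}). It is analysed by averaging over a dilation, much as in sparse Fourier algorithms \cite{ps}. The converse rests on an inequality of Borwein and Erd\'elyi \cite{be}. To our knowledge, the new ingredients are a dyadic sum of sawtooth functions that cancels aliasing at a constant factor in cost, and the use of the Borwein--Erd\'elyi inequality to limit all reversions at once.

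We assume throughout that the values of $g$ are exact. We count the values that enter the final inequality, not the work of choosing its parameters. Section 2 gives the bound and Section 3 compares it with earlier ones. Sections 4 and 5 treat optimality on the line and in $\R^d$. The letters $c,C$ denote positive constants that may change from line to line and are absolute unless stated otherwise. We write $a\asymp b$ for $cb\le a\le Cb$.

\section{A Lower Bound from $n$ Values}

Let $X$ be a real random variable with law $\mu$, and let $g(z)\doteq\ee[e^{zX}]$. Let $\dom$ be the interior of $\{\xi\in\R:g(\xi)<\infty\}$, and assume that $\dom$ contains a positive number. The tilted laws and the rate function are
$$\nu_\xi(dx)\doteq g(\xi)^{-1}e^{\xi x}\mu(dx),\qquad I(y)\doteq\sup_\xi\{\xi y-\log g(\xi)\}.$$
Chernoff's inequality says that $\mu(X\ge y)\le g(\xi)e^{-\xi y}$ for $\xi\ge0$. If $\nu_\xi$ has mean $y$ we write $\xi=\Xi(y)$, as in \cite{theo}, and then the right hand side equals $e^{-I(y)}$.

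We first fix the meaning of ``$n$ values''. A {\it test space} is a finite-dimensional, translation invariant space $V$ of real functions, each a finite sum of terms $P(x)e^{zx}$ with $P$ a polynomial and ${\rm Re}\,z\in\dom$. The expectations of its elements are determined by $\dim V$ real numbers, which are real and imaginary parts of $g$ and its derivatives. These numbers are the {\it values}. Thus $g(z)$ counts twice if $z$ is not real, and a derivative is counted together with all lower derivatives at the same point. Put
\begin{equation}\label{eq:R}
R_n(A)\doteq\sup\left\{\ee[F(X)]:\ F\le\one_A,\ F\in V+\R,\ V\mbox{ a test space},\ \dim V\le n\right\}
\end{equation}
and $R_n(y)\doteq R_n([y,\infty))$. Since each $F$ is continuous, $0\le R_n(y)\le\mu(X>y)$. Lemma \ref{lem:dual} will show that, for laws with a density, nonlinear use of the values gains nothing over (\ref{eq:R}).

To write down our bound, let $\psi(u)\doteq u-\lfloor u\rfloor-\frac12$ and, for an integer $q\ge1$,
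$$\psi_q(u)\doteq-\sum_{m=1}^{q-1}\left[\frac{\pi m}{q}\Big(1-\frac mq\Big)\cot\frac{\pi m}{q}+\frac mq\right]\frac{\sin2\pi mu}{\pi m},\qquad K_q(u)\doteq\left(\frac{\sin\pi qu}{q\sin\pi u}\right)^2.$$
Both are trigonometric polynomials of degree at most $q-1$. Vaaler's theorem \cite[Theorem 18]{vaaler} (see also \cite[Theorem A.6]{gk}) states that
\begin{equation}\label{eq:vaaler}
|\psi(u)-\psi_q(u)|\le\tfrac12K_q(u)\qquad(u\in\R).
\end{equation}
For $\omega>0$ and positive integers $k_0,\dots,k_J$, define $f_\pm\doteq f_0\pm\Delta$, where
\begin{align*}
f_0(x)&\doteq\tfrac12+2^{-J}\omega x-\psi_{k_0}(\omega x)+\sum_{j=1}^J\psi_{k_j}\big(2^{-j}\omega x+\tfrac12\big),\\
\Delta(x)&\doteq(2^{-J}\omega x)^2+\tfrac12K_{k_0}(\omega x)+\tfrac12\sum_{j=1}^JK_{k_j}\big(2^{-j}\omega x+\tfrac12\big).
\end{align*}
These functions lie in a translation invariant space, spanned by $1,x,x^2$ and sines and cosines, of dimension at most
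$$N\doteq3+2\sum_{j=0}^J(k_j-1).$$
For positive $\xi\in\dom$ and $y\le a\le b$, let
\begin{equation}\label{eq:L}
L\doteq\ee\left[e^{\xi(X-b)}\left(f_-(X-a)-\int_0^\infty f_+(X-b-t)\,\xi e^{-\xi t}dt\right)\right].
\end{equation}
This is an explicit finite sum. A term $\lambda e^{i\tau x}$ of $f_-$ contributes $\lambda e^{-\xi b-i\tau a}g(\xi+i\tau)$. The same term in $f_+$ contributes $-\lambda\xi(\xi+i\tau)^{-1}e^{-(\xi+i\tau)b}g(\xi+i\tau)$. The polynomial parts contribute multiples of $g(\xi)$, $g'(\xi)$ and $g''(\xi)$. Let $L_n(y)$ be the supremum of $0$ and of all the numbers (\ref{eq:L}) with $N\le n$.

\begin{theorem}\label{theo1}
For all $y\in\R$ and $n\ge1$,
$$\mu(X>y)\ge R_n(y)\ge L_n(y).$$
Let $\xi\in\dom$ be positive, and put $\nu=\nu_\xi$, $B=g(\xi)e^{-\xi y}$ and $Q(t)=\sup_x\nu([x,x+t])$. Let $s$ satisfy $s\ge1/\xi$ and $s^2\ge\int(x-y)^2\nu(dx)$. Then, with an absolute constant $C$:
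\begin{enumerate}
\item[(i)] for $0<h\le1/\xi$,
$$L_n(y)\ge\mu(X>y+h)-\frac{C\log^2(2s/h)}{n}\,B;$$
\item[(ii)] $L_n(y)\ge\mu(X>y)-C\,Q(s/n)\,B$;
\item[(iii)] if $0<w\le s$ and $\nu((y,y+w])\ge C\,Q(s/n)$, then $L_n(y)\ge\mu(X>y+w)$.
\end{enumerate}
In particular, $L_n(y)\to\mu(X>y)$ as $n\to\infty$.
\end{theorem}

The first sawtooth in $f_0$ produces the jump at the origin, together with unwanted jumps at the other multiples of $1/\omega$. Each later sawtooth removes half of those that remain. The later jumps lie far out, where $\nu$ has little mass, so the degrees $k_j$ can eventually decrease geometrically. The next lemma makes this precise.

\begin{lemma}\label{lem:step}
For every choice of parameters, $f_-\le\one_{(0,\infty)}\le\one_{[0,\infty)}\le f_+$.

Let $s>0$, let $\ell,m\ge0$ be integers, and put $k=4^m$ and $J=\ell+m$. Take $k_j=k$ for $j\le\ell$ and $k_{\ell+i}=2^{-i}k$ for $1\le i\le m$. Then $N\le2(\ell+2)k$, and the average $\bar\Delta$ of $\Delta$ over $\omega$ uniform in $[2^\ell/s,2^{\ell+1}/s]$ satisfies
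\begin{equation}\label{eq:avg}
\bar\Delta(x)\le\min\Big(1,\frac{\eta^2}{x^2}\Big)+\frac{36}{k}\Big(\ell+1+\frac{x^2}{s^2}\Big),\qquad\eta\doteq\frac{s}{2^\ell k}.
\end{equation}
\end{lemma}

\begin{proof}
Applying Hermite's identity $\psi(2u)=\psi(u)+\psi(u+\frac12)$ $J$ times gives
$$\tfrac12+2^{-J}u-\psi(u)+\sum_{j=1}^J\psi\big(2^{-j}u+\tfrac12\big)=\tfrac12+2^{-J}u-\psi(2^{-J}u)=1+\lfloor2^{-J}u\rfloor.$$
Also $|1+\lfloor t\rfloor-\one_{[0,\infty)}(t)|\le t^2$ for all real $t$. Taking $u=\omega x$ and using (\ref{eq:vaaler}), we obtain $|f_0-\one_{[0,\infty)}|\le\Delta$. Continuity gives $f_-(0)\le0$, which proves the first assertion. The bound on $N$ follows from $\sum_jk_j=(\ell+2)k-\sqrt k$.

The functions $K_q$ and $K_q(\cdot+\frac12)$ are even, have period $1$ and mean $1/q$, and take values in $[0,1]$. If $u$ is uniform on $[t,2t]$, each of them therefore has expectation at most $\lceil t\rceil/(qt)$. If $t\le\frac14$, then $\sin\pi u\ge2t$. If $t\le\frac18$, then $\sin^2\pi(u+\frac12)\ge\frac12$. Hence
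$$\ee[K_q(u)]\le\min\Big(1,\frac1{(2qt)^2}\Big)+\frac4q,\qquad
\ee\big[K_q(u+\tfrac12)\big]\le\begin{cases}2/q^2&\mbox{if }t\le\frac18,\\ 8/q&\mbox{for all }t.\end{cases}$$
Put $v=|x|/s$, so that $t=2^{\ell-j}v$ for the $j$th kernel. The contributions to $\bar\Delta(x)$ are as follows. The quadratic term gives at most $4v^2/k$. The term $j=0$ gives at most $\min(1,\eta^2/x^2)+2/k$. The terms $1\le j\le\ell$ give at most $4\ell/k$ in total. The remaining terms give at most
$$\sum_{i=1}^m\frac{4^i}{k^2}+\sum_{i\ge1:\ 2^i<8v}\frac{4\cdot2^i}{k}\le\frac4{3k}+\frac{64v}{k}.$$
Adding these and using $64v\le32+32v^2$ proves (\ref{eq:avg}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo1}]
Let $W-b$ be exponential with rate $\xi$, and put
$$\varphi(x)=\one_{\{x>a\}}-{\bf P}(W\le x),\qquad\Phi(x)=f_-(x-a)-\ee[f_+(x-W)].$$
The function $\varphi$ equals $0$ for $x\le a$, equals $1$ on $(a,b]$, and equals $e^{-\xi(x-b)}$ for $x>b$. By Lemma \ref{lem:step},
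$$\varphi(x)-2\Delta(x-a)-2\ee[\Delta(x-W)]\le\Phi(x)\le\varphi(x).$$
Thus $F(x)=e^{\xi(x-b)}\Phi(x)$ lies below $\one_{(y,\infty)}$. It belongs to a test space of dimension at most $N$, and $L=\ee[F(X)]$. This proves $L_n(y)\le R_n(y)$.

Let $Y$ have law $\nu$ and be independent of $W$. Since $L=Be^{-\xi(b-y)}\ee[\Phi(Y)]$,
\begin{equation}\label{eq:master}
L\ge\mu(X>b)+Be^{-\xi(b-y)}\big[\nu((a,b])-{\mathcal E}\big],\qquad{\mathcal E}\doteq2\ee[\Delta(Y-a)+\Delta(Y-W)].
\end{equation}
We will always take $b\le y+s$. Then $\ee[(Y-a)^2]\le4s^2$ and $\ee[(Y-W)^2]\le16s^2$. With the parameters of Lemma \ref{lem:step} and $\kappa(x)=\min(1,\eta^2/x^2)$, the average of ${\mathcal E}$ over $\omega$ is therefore at most
\begin{equation}\label{eq:err}
2\ee[\kappa(Y-a)]+2\ee[\kappa(Y-W)]+C(\ell+1)/k.
\end{equation}

For (i), take $\ell=\lceil\log_2(s/h)\rceil$, so that $\ell+2\le C\log(2s/h)$. If $n<2(\ell+2)$ the claim is trivial, because $\mu(X>y+h)\le B$ and $L_n(y)\ge0$. Otherwise let $k$ be the largest power of $4$ with $2(\ell+2)k\le n$. Take $b=y+h$, and average also over $a$ uniform in $[y,b]$. Both $a$ and $W$ have densities bounded by $1/h$, and $\int\kappa=4\eta\le4h/k$. The average of (\ref{eq:err}) is thus at most $C(\ell+1)/k\le C(\ell+2)^2/n$. Some pair $(a,\omega)$ does at least as well as the average, and (\ref{eq:master}) gives (i). Letting $n\to\infty$ and then $h\to0$ proves the convergence.

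For (ii) and (iii), Chebyshev's inequality gives $\nu([y-2s,y+2s])\ge\frac34$, so that $Q(s/n)\ge3/(16n)$. If $n<4$ and $C>16$, then (ii) is trivial and (iii) is vacuous. Otherwise take $\ell=0$, and let $k$ be the largest power of $4$ with $4k\le n$. Then $k>n/16$ and $\eta<16s/n$. Cutting the line into intervals of length $\eta$ shows that, for every $x$,
$$\ee[\kappa(Y-x)]\le2Q(\eta)\Big(1+\sum_{j\ge1}j^{-2}\Big)\le96\,Q(s/n).$$
By (\ref{eq:err}), some $\omega$ gives ${\mathcal E}\le CQ(s/n)$. Now use (\ref{eq:master}) with $a=b=y$ for (ii), and with $a=y$ and $b=y+w$ for (iii).
\end{proof}

The tilt in Theorem \ref{theo1} is arbitrary, so the theorem applies even when $\Xi(y)$ does not exist. No search over $\omega$ is needed either. Every $\omega$ gives a valid bound, and by Markov's inequality the random choice makes ${\mathcal E}$ at most twice its average with probability at least $\frac12$.

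\begin{corollary}\label{cor:sums}
Let $X$ be a finite sum of independent variables. Suppose that $\xi=\Xi(y)\in\dom$ and $\xi\sigma\ge1$, where $\sigma^2$ is the variance of $\nu_\xi$. Let $Y_j$ be the summands tilted by $\xi$, and put $\beta=\sigma^{-3}\sum_j\ee|Y_j-\ee Y_j|^3$. There is an absolute $C$ such that, whenever $C(1/n+\beta)\le1$,
$$L_n(y)\ge\mu\big(X>y+C\sigma(1/n+\beta)\big).$$
\end{corollary}

\begin{proof}
The Berry--Esseen inequality puts $\nu_\xi$ within Kolmogorov distance $\beta$ of the normal law with mean $y$ and variance $\sigma^2$. Hence $Q(\sigma/n)\le1/n+2\beta$, and $\nu_\xi((y,y+w])\ge w/(5\sigma)-2\beta$ for $w\le\sigma$. Apply Theorem \ref{theo1}(iii) with $s=\sigma$.
\end{proof}

For $M$ identically distributed summands and a fixed tilt, order $\sqrt M$ values thus recover the tail up to a bounded shift of the threshold as $M\to\infty$. This includes lattice laws.

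\section{Comparison with Earlier Bounds}

For $b>y$ and $\xi,t_1,t_2\ge0$, the function
\begin{equation}\label{eq:three}
F(x)=e^{\xi(x-b)}\left(1-e^{t_1(x-b)}-e^{-t_2(x-y)}\right)
\end{equation}
is negative outside $[y,b]$ and at most $1$ inside. The bound $L(\alpha,\delta,y)$ of \cite[Theorem 2.1]{theo} is $\ee[F(X)]$ for
$$\xi=\Xi(\alpha y),\quad b=\delta y,\quad t_1=\Xi(\delta y)-\xi,\quad t_2=\xi-\Xi(y).$$
The reverse Chernoff--Cram\'er bound of Zhang and Zhou \cite[Lemma 1]{zz} is the supremum of $\ee[F(X)]$ over free parameters in (\ref{eq:three}). Stroock's bound, in the form given in \cite{theo}, corresponds to
$$F(x)=e^{\xi(x-b)}\left(1-\frac{(x-\alpha y)^2}{(\alpha y-y)^2}\right),\qquad b=(2\alpha-1)y.$$
All three are therefore at most $R_3(y)$, however their parameters are optimized.

For a log-concave density, Theorem \ref{theo2} below shows that they fall short of the tail by a factor of at least $e^{c(1+\xi\sigma)}$, where now $\xi=\Xi(y)$. It also shows that $L_n(y)$ is strictly larger than all three once $n$ exceeds an absolute constant. This holds for every such law and every $y>\ee[X]$ with $\mu(X>y)>0$. The bound of \cite{bo} is shown in \cite{theo} to be weaker than the one obtained there. On the other hand, \cite{bo} and \cite{os} allow $g$ to be known only approximately, which we do not.

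With more values at real arguments, the best bounds are described by the theory of Chebyshev systems \cite{ks}. That theory does not cover oscillating exponentials, and they can change the rate. For example, the Gauss--Hermite rule with $2m+1$ nodes matches $4m+1$ moments of the standard normal law and has an atom of order $m^{-1/2}$ at $0$. So $n$ derivatives of $g$ at the origin leave an error of order at least $n^{-1/2}$ in $\mu(X>0)$. Theorem \ref{theo1}(ii), with $\xi=1$, gives $O(1/n)$.

Complex arguments are standard in Fourier inversion. Smoothing inequalities such as Prawitz's \cite{prawitz} give one-sided bounds, but they integrate over a continuum of values. Numerical inversion \cite{aw,pab,straw} samples an equally spaced grid, and controls aliasing by refining the whole grid as the required accuracy grows. Our grid is refined only near the real axis. Theorem \ref{theo1}(ii) can be read as a smoothing inequality at resolution $s/n$ that needs only $n$ samples.

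There are also reverse inequalities that assume log-concavity, such as those of Brazitikos and Chasapis \cite{bc}. Our bounds hold without any assumption on shape, and log-concavity serves only to evaluate them. The optimality results below concern bounds of this distribution-free kind.

\section{The Optimization Problem on the Line}

We now bound (\ref{eq:R}) from above. The definitions of $g$, $\dom$, $I$, $\nu_\xi$, test spaces and $R_n(A)$ extend to $\R^d$, with $zx$ read as $\langle z,x\rangle$. The first two lemmas are stated in that setting. The first is a case of the classical duality for moment problems (see \cite[Chapter XII]{ks}).

\begin{lemma}\label{lem:dual}
Suppose that $\mu$ has a density. Let $A$ be a Borel set, $V$ a test space with $\dim V\le n$, and $\epsilon>0$. Then there is a law $\mu'$ that gives the same expectations as $\mu$ on $V$ and has $\mu'(A)\le R_n(A)+\epsilon$.
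\end{lemma}

\begin{proof}
Let $1,F_1,\dots,F_m$ be a basis of $V+\R$ with $\ee[F_j(X)]=0$. Put ${\bf F}=(F_1,\dots,F_m)$ and $r=R_n(A)+\epsilon$. It suffices to show that $(0,r)$ lies in the convex hull of the points $({\bf F}(x),t)$ with $t\ge\one_A(x)$.

If it does not, there is $(\alpha,\beta)\ne0$ with $\langle\alpha,{\bf F}(x)\rangle+\beta(t-r)\ge0$ at all these points. Letting $t\to\infty$ shows that $\beta\ge0$. If $\beta=0$, the analytic function $\langle\alpha,{\bf F}\rangle$ is nonnegative with mean zero. It then vanishes on a set of positive Lebesgue measure, hence everywhere, which is impossible. If $\beta>0$, then $r-\beta^{-1}\langle\alpha,{\bf F}\rangle$ lies below $\one_A$ and has mean $r>R_n(A)$, which is also impossible.
\end{proof}

Consequently, no lower bound that is valid for all laws and uses $n$ values can exceed $R_n(A)$ at $\mu$. This includes adaptively chosen values, since $\mu'$ returns the same answers as $\mu$.

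For $d=1$ the next lemma is due to Borwein and Erd\'elyi \cite{be}. We include a proof for general $d$. Let $U(x,t)$ be the closed ball with centre $x$ and radius $t$, and let $|U_t|$ be its volume.

\begin{lemma}\label{lem:nik}
Let $V$ be a translation invariant space of real analytic functions on $\R^d$, of dimension at most $N$. For all $f\in V$, $x\in\R^d$ and $r>0$,
$$|f(x)|\le\frac{8^dN}{|U_r|}\int_{U(x,r)}|f|.$$
\end{lemma}

\begin{proof}
Fix $t>0$, and let $(f_j)$ be a basis of $V$ that is orthonormal in $L^2(U(0,t/2))$. At some point $x_1$ of this ball, $\sum_jf_j(x_1)^2\le N/|U_{t/2}|$. Since $U(0,t/2)\subset U(x_1,t)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:L2}
f(x)^2\le\frac{2^dN}{|U_t|}\int_{U(x,t)}f^2\qquad(f\in V)
\end{equation}
at $x=x_1$. By translation invariance, (\ref{eq:L2}) holds at every $x$.

It suffices to prove the lemma for $x=0$ and $f(0)\ne0$. Let $x_0$ maximize $(r-|x|)^d|f(x)|$ on $U(0,r)$, and put $t=(r-|x_0|)/2$. Then $U(x_0,t)\subset U(0,r)$, and $|f|\le2^d|f(x_0)|$ on $U(x_0,t)$. By (\ref{eq:L2}),
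$$|f(x_0)|\le\frac{4^dN}{|U_t|}\int_{U(0,r)}|f|.$$
The lemma follows because $r^d|f(0)|\le(2t)^d|f(x_0)|$.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $d=1$, let $\xi\in\dom$ be positive, and put $\nu=\nu_\xi$. Suppose that $\nu(dx)\ge\lambda\,dx$ on $[y-r,y+r]$, where $\lambda,r>0$. If $w>0$ and $\nu([y,y+w])\le\lambda r/(100n)$, then
$$R_n(y)\le\mu(X>y+w).$$
\end{lemma}

\begin{proof}
Take $y=0$ and put $q=\nu([0,w])$. The hypotheses imply $w\le q/\lambda\le r/100$. Suppose that some $F$ admissible in (\ref{eq:R}) has $\ee[F(X)]>\mu(X>w)$. Put
$$f(x)=e^{-\xi x}F(x),\qquad G(x)=f(x)-e^{-\xi x}\one_{\{x>w\}}.$$
Then $\int G\,d\nu>0$. Moreover $G\le0$ outside $[0,w]$, and $G=f$ on $[0,w]$. Hence $M\doteq\max_{[0,w]}f$ is positive, and
\begin{equation}\label{eq:G}
\lambda\int_{-r}^r|G|\le\int|G|\,d\nu\le2\int G^+d\nu\le2Mq.
\end{equation}

Consider $u(x)=f(x)-e^{-\xi w}f(x-w)$. It lies in the translation invariant space $e^{-\xi x}(V+\R)$, whose dimension is at most $2n$. Since $f\le0$ on $[-w,0]$, we have $M'\doteq\max_{[0,2w]}|u|\ge M$. Outside $[0,2w]$ we have $u(x)=G(x)-e^{-\xi w}G(x-w)$. So (\ref{eq:G}) gives
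$$\int_{-r/2}^r|u|\le2wM'+\frac{4Mq}{\lambda}\le\frac{6M'q}{\lambda}.$$
Apply Lemma \ref{lem:nik} with radius $r/2$ at a point of $[0,2w]$ where $|u|=M'$. It yields
$$M'\le\frac{16n}{r}\cdot\frac{6M'q}{\lambda}\le0.96\,M',$$
a contradiction.
\end{proof}

We need two standard facts about a law $\mu$ with a log-concave density on $\R^d$. First, an integrable log-concave function decays exponentially, so the set where $g$ is finite is open. Hence $\nabla\log g$ is a diffeomorphism from $\dom$ onto the interior of the support of $\mu$, with inverse $\nabla I$ \cite[Chapter 9]{bn}. Second, there is $\gamma=\gamma(d)\in(0,1)$ such that every upper semicontinuous log-concave density $p$ with mean zero and identity covariance satisfies
\begin{equation}\label{eq:lc}
p(x)\ge\gamma\quad(|x|\le\gamma),\qquad p(x)\le\gamma^{-1}e^{-\gamma|x|}\quad(x\in\R^d).
\end{equation}
See \cite[Theorem 5.14]{lv} and \cite[Theorem 5]{kim}. Tilting preserves log-concavity.

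\begin{theorem}\label{theo2}
There are absolute constants $c,C,n_0$ with the following property. Let $\mu$ have a log-concave density on $\R$, and let $y>\ee[X]$ satisfy $\mu(X>y)>0$. Put $\xi=\Xi(y)$, and let $\sigma^2$ be the variance of $\nu_\xi$. Then
\begin{equation}\label{eq:shift}
\mu(X>y+C\sigma/n)\le L_n(y)\le R_n(y)\le\mu(X>y+c\sigma/n)
\end{equation}
and
\begin{equation}\label{eq:ratio}
e^{-C(1+\xi\sigma)/n}\le\frac{L_n(y)}{\mu(X>y)}\le\frac{R_n(y)}{\mu(X>y)}\le e^{-c(1+\xi\sigma)/n}.
\end{equation}
In both lines the first inequality holds for $n\ge n_0$, and the others for all $n\ge1$. Moreover, $e^{-I(y)}/\mu(X>y)\asymp1+\xi\sigma$.
\end{theorem}

\begin{proof}
The statement is invariant under increasing affine maps, so take $y=0$ and $\sigma=1$. The density $p$ of $\nu_\xi$ then satisfies (\ref{eq:lc}). Lemma \ref{lem:conv}, with $\lambda=r=\gamma$ and $w=\gamma^3/(100n)$, gives the last inequality in (\ref{eq:shift}).

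For the first inequality, apply Theorem \ref{theo1} with the tilt $\xi'=\xi+\gamma/2$, which lies in $\dom$ by (\ref{eq:lc}). The density of $\nu_{\xi'}$ is $e^{\gamma x/2}p(x)/Z$, where $1\le Z\le C$ by Jensen's inequality and (\ref{eq:lc}). It is at most $Ce^{-\gamma|x|/2}$ everywhere and at least $c$ on $[0,\gamma]$. Since also $1/\xi'\le2/\gamma$, we may take $s\ge1$ to be an absolute constant. Then $Q(s/n)\le C/n$, while $\nu_{\xi'}((0,w])\ge cw$ for $w\le\gamma$. Part (iii) therefore applies with $w=C/n$, provided $n_0$ is large enough that $w\le\gamma/2$.

The hazard rate of $\mu$ at $x$ is
$$-\frac d{dx}\log\mu(X>x)=\frac{p(x)}{\int_0^\infty e^{-\xi t}p(x+t)\,dt}.$$
For $0\le x\le\gamma/2$ the numerator is $\asymp1$. The denominator lies between $\gamma\int_0^{\gamma/2}e^{-\xi t}dt$ and $\gamma^{-1}(\xi+\gamma)^{-1}$, so it is $\asymp1/(1+\xi)$. Integrating the hazard rate turns (\ref{eq:shift}) into (\ref{eq:ratio}). At $x=0$ the denominator equals $e^{I(0)}\mu(X>0)$, which gives the last assertion.
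\end{proof}

For log-concave densities this classifies the asymptotic gaps. Fix $n\ge n_0$ and let $y$ increase to the right end of the support, so that $I(y)\to\infty$. Then
$$-\log R_n(y)\sim I(y)\quad\mbox{if and only if}\quad\xi\sigma=o(I(y)),$$
and the same is true of $L_n$.

For the standard normal law $\xi\sigma=y$. To bound a small tail probability $P$ within a factor $2$, order $\sqrt{\log(1/P)}$ values are thus necessary and sufficient. For the gamma law of shape $8$, the example of \cite{theo}, we have $\xi\sigma=(y-8)/\sqrt8$ and $I(y)\sim y$. Every distribution-free bound with a fixed number of values then has the wrong exponential rate, whereas $L_n(y)$ is within a factor $2$ of the tail once $n\ge Cy$.

\section{Convex Sets in Higher Dimensions}

In Theorem \ref{theo2}, the number of values needed for a constant factor has the same order as $e^{-I(y)}/\mu(X>y)$. In this form the result extends to $\R^d$. For a closed convex set $A$ the Chernoff bound is $\mu(A)\le\exp(-\inf_AI)$.

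\begin{theorem}\label{theo3}
For every $d\ge1$ and $\epsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $\mu$ have a log-concave density on $\R^d$, let $A$ be closed and convex with $\mu(A)>0$, and put
$$\rho\doteq\frac{\exp(-\inf_AI)}{\mu(A)}.$$
Then $R_n(A)\ge(1-\epsilon)\mu(A)$ if $n\ge C\rho$, and $R_n(A)\le\epsilon\mu(A)$ if $1\le n\le c\rho$.
\end{theorem}

\begin{proof}
Constants in this proof may depend on $d$ and $\epsilon$. Put $\delta=\epsilon/3$.

{\it Step 1: tilting.} We tilt to the dominating point of $A$, in the sense of Ney \cite{ney}. The function $I$ has compact sublevel sets. It is infinite outside the interior of the support, because $\mu$ charges no hyperplane. So its minimum over $A$ is attained at a point $y$ of that interior. For $\theta=\nabla I(y)$, the law $\nu=\nu_\theta$ has mean $y$, and $\langle\theta,x-y\rangle\ge0$ on $A$. After an affine change of variables, $y=0$ and $\nu$ has identity covariance. Its density $p$ then satisfies (\ref{eq:lc}).

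Let $\varphi(x)=\one_A(x)e^{-\langle\theta,x\rangle}$. Then $0\le\varphi\le1=\varphi(0)$ and $\int\varphi\,d\nu=1/\rho$. If $F(x)=e^{\langle\theta,x\rangle}f(x)$, the condition $F\le\one_A$ means $f\le\varphi$, and
$$\frac{\ee[F(X)]}{\mu(A)}=\rho\int f\,d\nu.$$

Put $\lambda=(2^{-d}\delta)^2$ and $S=\{x:\varphi(x)p(x)\ge\lambda p(0)\}$. This set is closed and convex and contains $0$. For $x\notin S$, the log-concave probability density $\pi=\rho\varphi p$ satisfies
$$\pi(x)\le\sqrt{\lambda\pi(x)\pi(0)}\le\sqrt\lambda\,\pi(x/2).$$
Integrating gives
\begin{equation}\label{eq:out}
\rho\int_{S^c}\varphi\,d\nu\le\delta.
\end{equation}
By (\ref{eq:lc}), on $S$ we have $p\ge\lambda\gamma$, $\varphi\ge\lambda\gamma^2$ and $|x|\le C$. Thus $\pi\asymp\rho$ on $S$, and (\ref{eq:out}) shows that $S$ has volume $|S|\asymp1/\rho$.

{\it Step 2: few values do not suffice.} Let $f\le\varphi$ come from a function admissible in (\ref{eq:R}). We may assume that $\int f\,d\nu\ge0$. Then $\int|f|\,d\nu\le2\int f^+d\nu\le2/\rho$.

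Let $0<t<1$. By log-concavity, $p\ge\lambda\gamma$ on the ball $U(x,t\gamma)$ whenever $x\in(1-t)S$. Lemma \ref{lem:nik} therefore gives $|f|\le Ct^{-d}n/\rho$ on $(1-t)S$. The rest of $S$ has volume at most $dt|S|$, and there $f\le1$. Using $p\le1/\gamma$ and (\ref{eq:out}), we obtain
$$\rho\int f\,d\nu\le Ct^{-d}n/\rho+Ct+\delta.$$
Choose $t$ so that the second term is at most $\delta$. The first is then at most $\delta$ for $n\le c\rho$. This proves the second assertion.

{\it Step 3: reduction to boxes.} By John's theorem, after a rotation there are a point $z$ and a box $D=\prod_i[-h_i,h_i]$ with $z+D\subset S\subset z+d^{3/2}D$. Hence $h_i\le C$ and $\prod_ih_i\asymp1/\rho$. For $0<t<\frac12$, tile $\R^d$ by half-open translates of $tD$. Let ${\mathcal T}$ be the family of tiles contained in $S$, and put
$$\varphi_0=\sum_{T\in{\mathcal T}}\big(\inf_T\varphi\big)\one_T\le\varphi.$$
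A tile that meets $z+(1-2t)(S-z)$ is contained in $(1-2t)S+2t(z+D)\subset S$. So ${\mathcal T}$ covers $S$ apart from a set of volume at most $2dt|S|$. Since $0\le\langle\theta,x\rangle\le C$ on $z+D$, the oscillation of $\varphi$ on each $T\in{\mathcal T}$ is at most $Ct$. Therefore
$$\rho\int(\varphi-\varphi_0)\,d\nu\le\delta+Ct.$$
Fix $t$ so that this is at most $2\delta$. Then ${\mathcal T}$ has at most $C$ members.

{\it Step 4: minorants of the boxes.} Let $M\ge\max(1,h_1,\dots,h_d)$ be a large constant. In the $i$th coordinate, use Lemma \ref{lem:step} with $s=1$, $\ell=0$ and $k=k^{(i)}$, the power of $4$ in $[M/h_i,4M/h_i)$. Choose the dilations $\omega_i$ independently, and use the same ones for all tiles. For $T=\prod_i[a_i,b_i)\in{\mathcal T}$, put $\chi_i=\one_{[a_i,b_i)}(x_i)$ and
$$u_i=f^{(i)}_+(x_i-a_i)-f^{(i)}_-(x_i-b_i),\qquad v_i=2\Delta^{(i)}(x_i-a_i)+2\Delta^{(i)}(x_i-b_i).$$
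Then $\chi_i\le u_i\le\chi_i+v_i$. Following Selberg, set
$$E_T=\sum_iv_i\prod_{j\ne i}u_j,\qquad m_T=\prod_iu_i-E_T.$$
Telescoping gives $0\le\prod_iu_i-\prod_i\chi_i\le E_T$, so that $\one_T-E_T\le m_T\le\one_T$.

Since $|a_i|,|b_i|\le C$, the bound (\ref{eq:avg}) shows that the averages over $\omega_i$ satisfy
$$\int\bar v_i\,e^{-\gamma|x_i|/d}dx_i\le\frac{C}{k^{(i)}}\le\frac{Ch_i}{M},\qquad\int\bar u_i\,e^{-\gamma|x_i|/d}dx_i\le Ch_i,$$
with $C$ independent of $M$. By (\ref{eq:lc}), $p(x)\le\gamma^{-1}\prod_ie^{-\gamma|x_i|/d}$. By independence, the average of $\sum_T\int E_T\,d\nu$ is therefore at most $CM^{-1}\prod_ih_i\le C/(M\rho)$. Fix $M$ so that this is at most $\delta/\rho$, and fix dilations that do at least as well as the average.

The function $f=\sum_T(\inf_T\varphi)\,m_T$ now satisfies $f\le\varphi$ and $\rho\int f\,d\nu\ge1-3\delta$. It lies in the tensor product of $d$ translation invariant spaces, of dimensions at most $4k^{(i)}$. Multiplying by $e^{\langle\theta,x\rangle}$ gives a test space of dimension at most $(16M)^d/\prod_ih_i\le C\rho$. This proves the first assertion.
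\end{proof}

\section{Conclusions and Open Problems}

The reversion in \cite{theo} belongs to the case $n=3$ of the problem (\ref{eq:R}). For every law with an exponential moment, the explicit bounds $L_n$ close the gap that it leaves as $n$ grows. For log-concave densities their loss has the best possible order. For such densities in any fixed dimension, and for convex sets, the number of values needed to reverse the Chernoff bound is comparable to the factor by which that bound is too large.

Several questions remain. We have not tried to optimize the constants, and those of Theorem \ref{theo3} depend on the dimension. We do not know whether the squared logarithm in Theorem \ref{theo1}(i) can be reduced. It would also be useful to know the best rates when the complex values of $g$ carry errors, as the real values do in \cite{bo,os}.

\begin{thebibliography}{99}

\bibitem{aw} J. Abate and W. Whitt, {\it The Fourier-series method for inverting transforms of probability distributions}, Queueing Systems {\bf 10} (1992), 5--87.

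\bibitem{bo} D. R. Bagdasarov and E. I. Ostrovskii, {\it Reversion of Chebyshev's inequality}, Theory Probab. Appl. {\bf 40} (1995), 737--742.

\bibitem{bn} O. Barndorff-Nielsen, {\it Information and Exponential Families in Statistical Theory}, Wiley, 1978.

\bibitem{be} P. Borwein and T. Erd\'elyi, {\it Nikolskii-type inequalities for shift invariant function spaces}, Proc. Amer. Math. Soc. {\bf 134} (2006), 3243--3246.

\bibitem{bc} S. Brazitikos and G. Chasapis, {\it Sharp estimates for the Cram\'er transform of log-concave measures and geometric applications}, arXiv:2405.07253.

\bibitem{cegk} J. Carruth, N. Elkies, F. Gon\c{c}alves and M. Kelly, {\it The Beurling--Selberg box minorant problem via linear programming bounds}, arXiv:1702.04579.

\bibitem{chernoff} H. Chernoff, {\it A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations}, Ann. Math. Statist. {\bf 23} (1952), 493--507.

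\bibitem{gk} S. W. Graham and G. Kolesnik, {\it Van der Corput's Method of Exponential Sums}, Cambridge University Press, 1991.

\bibitem{ks} S. Karlin and W. J. Studden, {\it Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, 1966.

\bibitem{kim} A. K. H. Kim and R. J. Samworth, {\it Global rates of convergence in log-concave density estimation}, Ann. Statist. {\bf 44} (2016), 2756--2779. Theorem numbering as in arXiv:1404.2298.

\bibitem{lv} L. Lov\'asz and S. Vempala, {\it The geometry of logconcave functions and sampling algorithms}, Random Structures Algorithms {\bf 30} (2007), 307--358.

\bibitem{ney} P. Ney, {\it Dominating points and the asymptotics of large deviations for random walk on $\R^d$}, Ann. Probab. {\bf 11} (1983), 158--167.

\bibitem{os} E. Ostrovsky and L. Sirota, {\it Inversion of Tchebychev--Tchernov inequality}, arXiv:1711.06896.

\bibitem{pab} L. K. Platzman, J. C. Ammons and J. J. Bartholdi III, {\it A simple and efficient algorithm to compute tail probabilities from transforms}, Oper. Res. {\bf 36} (1988), 137--144.

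\bibitem{prawitz} H. Prawitz, {\it Limits for a distribution, if the characteristic function is given in a finite domain}, Skand. Aktuarietidskr. (1972), 138--154.

\bibitem{ps} E. Price and Z. Song, {\it A robust sparse Fourier transform in the continuous setting}, Proc. 56th IEEE Symposium on Foundations of Computer Science (2015), 583--600.

\bibitem{straw} R. L. Strawderman, {\it Computing tail probabilities by numerical Fourier inversion: the absolutely continuous case}, Statist. Sinica {\bf 14} (2004), 175--201.

\bibitem{stroock} D. W. Stroock, {\it Probability Theory: An Analytic View}, Cambridge University Press, 1993.

\bibitem{theo} T. Theodosopoulos, {\it A reversion of the Chernoff bound}, Statist. Probab. Lett. {\bf 77} (2007), 558--565. Theorem numbering as in arXiv:math/0501360.

\bibitem{vaaler} J. D. Vaaler, {\it Some extremal functions in Fourier analysis}, Bull. Amer. Math. Soc. (N.S.) {\bf 12} (1985), 183--216.

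\bibitem{zz} A. R. Zhang and Y. Zhou, {\it On the non-asymptotic and sharp lower tail bounds of random variables}, Stat {\bf 9} (2020), e314; arXiv:1810.09006.

\end{thebibliography}

\end{document}
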